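# Limits of Truth Discovery with Bregman Losses or Set-Valued Claims

Claude

*Autonomous unpublished manuscript*

**Abstract** Truth discovery asks for a truth vector together with a reliability weight for each of $n$ sources. For squared Euclidean loss and one point per source, Huang, Ding and Xu use a range cover to obtain a $(1+\epsilon)$-approximation in near quadratic time. We show how far such a guarantee extends in two neighboring settings that are still easy for fixed weights: Bregman losses, and squared Euclidean loss with several candidate values per attribute. Fix any $\alpha>1$ and $\delta>0$. For a Bregman loss given by an oracle, an $\alpha$-approximation requires $\exp(\Omega(n^{1/\alpha-\delta}))$ queries, unconditionally. For the (reverse) Kullback–Leibler loss and for set-valued claims, we find one in time $\exp(O(n^{1/\alpha}\log n))$ times a polynomial in the input length, and we prove that the exponent $1/\alpha$ is optimal under the randomized Satisfiability Hypothesis. Under the same hypothesis, the best ratio for set-valued claims in randomized polynomial time is $\Theta(\log n/\log\log n)$.

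**Keywords** Truth discovery · Hardness of approximation · High dimensions

## 1 Introduction

When several sources report on the same objects, their answers often conflict, and it is not known which sources to trust. Truth discovery estimates the correct answers and the reliabilities together. The standard formulation is due to Li et al. [15], who leave the loss function as a parameter.

**Definition 1** (Truth Discovery [15]). Each of $n\ge2$ sources has a loss $\ell_i:\mathbb R^d\to[0,\infty)$. A weight vector $w\in[0,\infty]^n$ is *feasible* if $\sum_i e^{-w_i}\le 1$. With the convention $\infty\cdot0=0$, the cost of a truth vector $x$ is

$$f(x)=\min_{w\text{ feasible}}\ \sum_{i=1}^n w_i\ell_i(x). \tag{1}$$

An *$\alpha$-approximation* is a vector $x$ with $f(x)\le\alpha\,\mathrm{OPT}$, where $\mathrm{OPT}=\inf f$.

Unless all losses vanish, Gibbs' inequality shows that the minimum in (1) is attained at $w_i=\ln(\sum_j\ell_j(x)/\ell_i(x))$, where the constraint is tight.

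For $\ell_i(x)=\|x-p_i\|^2$, Ding, Gao and Xu [6] gave a $(1+\epsilon)$-approximation whose running time depends on the spread of the points. Huang, Ding and Xu [13] removed this dependence and reached $O(dn^2\log(nd))$ time. Their range cover splits the problem into $O(n\log(nd))$ cases, and they propose it as a tool for other problems as well. The analysis rests on two facts. First, the problem is easy for fixed weights, since the optimum is a weighted mean. Second, by the triangle inequality, the nearest input point and its distance determine every loss up to a constant factor.

We ask what can be achieved when only the first fact is available. This happens in the following two settings.

**Bregman losses.** Here $\ell_i(x)=\phi(p_i)-\phi(x)-\langle\nabla\phi(x),p_i-x\rangle$ for a differentiable convex $\phi$. For fixed weights, the optimum is still the weighted mean of the $p_i$ [2]. The choice $\phi=\|\cdot\|^2$ gives the problem of [13].

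Our main example is the *KL loss*. Source $i$ reports a positive rational distribution $\pi_{ij}$ on the outcomes of each object $j$. The truth consists of distributions $\xi_j$, and $\ell_i=\sum_j\mathrm{KL}(\xi_j\|\pi_{ij})$. In log-probability coordinates, this is the Bregman loss of $\phi(x)=\sum_j\ln\sum_o e^{x_{jo}}$.

**Set-valued claims.** Source $i$ gives a nonempty finite set $P_{ij}\subset\mathbb Z$ of candidates for attribute $j$, as when a web page mentions several dates. Its loss is $\ell_i(x)=\sum_j\operatorname{dist}(x_j,P_{ij})^2$. Singletons give the objective of [13]. For fixed weights, each coordinate is optimized exactly by scanning a piecewise quadratic function.

We write $M$ for the bit length of an explicit input. Our lower bounds on running time use the randomized form of the Satisfiability Hypothesis [17,18]. We do not assume the stronger Exponential Time Hypothesis.

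**Assumption 1** (rSH). *For no $\delta>0$ can a bounded-error randomized algorithm decide 3SAT with $N$ clauses in time $2^{O(N^{1-\delta})}$.*

For all constants $\alpha>1$ and $\delta>0$, we prove the following.

- For the KL loss and for set-valued claims, an $\alpha$-approximation can be found in time $\exp(O(n^{1/\alpha}\log n))\operatorname{poly}(M)$ (Theorem 1). Under rSH, time $\exp(O(n^{1/\alpha-\delta}))\operatorname{poly}(M)$ is not enough (Theorem 4).
- For a Bregman loss on $\mathbb R^n$ given by an oracle, $\exp(\Omega(n^{1/\alpha-\delta}))$ queries are necessary, with no hypothesis (Theorem 3).
- For set-valued claims, randomized polynomial time achieves ratio $O(\log n/\log\log n)$ (Theorem 2). Under rSH this is optimal (Theorem 4).

We know of no earlier inapproximability result for Definition 1. Our bounds limit extensions of [13], and do not concern the running time of its original problem. In the instances that make Theorem 4 tight, the dimension and the number of candidates are superpolynomial in $n$. For the KL loss we do not have a polynomial-time algorithm matching the $\log n/\log\log n$ bound.

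**Related Covering Problems:** Our reduction passes through a problem in which each object selects a set of sources to blame, and the entropy of the blame is minimized. If the sets are singletons, this is minimum entropy set cover, which can be approximated within an additive constant [4]. Minimum entropy coloring is much harder [4], but it is hard even for fixed weights. Minimizing the number of blamed sources is Red-Blue Set Cover, or depth-three minimum monotone satisfying assignment [5,9,12]. A gap for that problem does not suffice here, because a distribution with large support can have small entropy. We need almost all of the blame to fall outside *every* set containing a small constant fraction of the sources.

## 2 Weight Cover

In this section we prove the upper bounds. Without a triangle inequality, we classify solutions by their weights instead of their positions.

The idea is that about $n^{1/\alpha}$ sources at most can have weight below $(\ln n)/\alpha$. We guess these sources and give all others a common weight near $\ln n$. Gagie [10] used this idea to compress distributions, with an additive error. A purely multiplicative guarantee needs some care, because one source may have weight arbitrarily close to zero.

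Let $x^{(i)}$ minimize $\sum_{j\ne i}\ell_j$, and let $s_i$ be the minimum value. If some $s_i=0$, then $f(x^{(i)})=0$ and we are done. Otherwise put

$$\lambda=\max_i f(x^{(i)})/s_i .$$

In both explicit models $\log(2+\lambda)\le\operatorname{poly}(M)$. Indeed, a positive $s_i$ is at least $1/2$ for set-valued claims, and at least $2^{-O(M)}$ for the KL loss by Pinsker's inequality. Also $\mathrm{OPT}\ge(\ln 2)\min_i s_i$, so polynomially many bits of precision suffice. We describe the algorithms in real arithmetic. Hidden constants may depend on $\alpha,\delta,\epsilon$.

Consider any $x$ with $f(x)\le\min_i f(x^{(i)})$, and let $w$ be its optimal weights. Let $i_0$ be a source of smallest weight, and put $\theta=1-e^{-w_{i_0}}=\sum_{i\ne i_0}e^{-w_i}$. Then

$$w_i\ge\max\{\ln 2,\ \ln(1/\theta)\}\quad(i\ne i_0),\qquad \ln(1/\theta)\le\lambda. \tag{2}$$

The last inequality follows from $f(x)\ge s_{i_0}\ln(1/\theta)$.

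### 2.1 Constant Approximation Ratios

---

**Algorithm 1** WeightCover$(n,\alpha,\lambda)$

**Input:** The number of sources $n$, a ratio $\alpha>1$, and $\lambda$. Let $C=1/(1-2^{1-\sqrt\alpha})$.

**Output:** The set $\mathcal W$ of all weight vectors obtained as follows.

1. Choose a source $i_0$ and an integer $m\ge0$ with $\alpha^m\le\alpha\lambda+1$. Put $u=\alpha^m+\ln(Cn)$.
2. Choose at most $(eCn)^{1/\alpha}$ other sources. Give each a weight $w'_i\in[\alpha^m/(\alpha+2),\,u]$ that is an integer power of $\sqrt\alpha$.
3. Give weight $u$ to every remaining source except $i_0$.
4. If $\sum_{i\ne i_0}e^{-w'_i}<1$, choose $w'_{i_0}$ so that $\sum_i e^{-w'_i}=1$, and add $w'$ to $\mathcal W$.

---

**Theorem 1** *For every constant $\alpha>1$, an $\alpha$-approximation can be found with $\exp(O(n^{1/\alpha}\log n))\log(2+\lambda)$ fixed-weight minimizations and evaluations of $f$. For the KL loss and for set-valued claims, this takes $\exp(O(n^{1/\alpha}\log n))\operatorname{poly}(M)$ time.*

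*Proof* We solve the fixed-weight problem for each $w'\in\mathcal W$ and return the best solution. Step 2 allows $O(\log n)$ values per chosen source, so $|\mathcal W|$ obeys the stated bound.

Take $x,w,i_0,\theta$ as in (2). It suffices to find $w'\in\mathcal W$ with $w'\le\alpha w$ coordinatewise. The minimizer $x'$ for $w'$ then has $f(x')\le\sum_i w'_i\ell_i(x)\le\alpha f(x)$.

Let $m\ge0$ be least with $\alpha^m\ge\ln(1/\theta)$. Then $\alpha^m\le\alpha\ln(1/\theta)+1$, so Step 1 allows this $m$. Call $i\ne i_0$ *exceptional* if $\alpha w_i<u$. Such a source has $e^{-w_i}>\theta(eCn)^{-1/\alpha}$, so there are at most $(eCn)^{1/\alpha}$ of them.

Give each exceptional source the power of $\sqrt\alpha$ in $[\sqrt\alpha\,w_i,\alpha w_i)$. Step 2 allows this value, because $\alpha^m\le\alpha w_i+1\le(\alpha+2)w_i$. Give the other sources $i\neq i_0$ weight $u\le\alpha w_i$. By (2),

$$\sum_{i\ne i_0}e^{-w'_i}\le 2^{1-\sqrt\alpha}\,\theta+ne^{-u}\le\left(2^{1-\sqrt\alpha}+1/C\right)\theta=\theta .$$

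Hence Step 4 accepts $w'$, and $w'_{i_0}\le w_{i_0}$. □

### 2.2 Polynomial Time

For set-valued claims, the input itself suggests which sources may have very small weight. We choose among these suggestions by linear programming and the filtering method of Lin and Vitter [16].

**Theorem 2** *For set-valued claims, an $O(\log n/\log\log n)$-approximation can be computed with constant probability in $\operatorname{poly}(M)$ time.*

*Proof* By Theorem 1 we may assume that $n$ is large. Put $\rho=\ln\ln n$ and $g=\sqrt{\ln n}$. An optimal pair $(x,w)$ exists by compactness.

Moving each $x_j$ to the nearest value in $\bigcup_iP_{ij}$ at most doubles every distance. The resulting vector $\bar x$ has $\sum_iw_i\ell_i(\bar x)\le4\,\mathrm{OPT}$. We call the claimed values of an attribute its *options*. Each option contributes a vector $\ell\in\mathbb R^n_{\ge0}$ to the losses.

Guess $i_0$, and guess the least $u\in\{1,2,4,\dots\}$ with $u\ge\ln(1/\theta)$. By (2), there are polynomially many guesses, and $u\le4w_i$ for $i\ne i_0$. Put $w'_{i_0}=-\ln(1-e^{-u})\le w_{i_0}$.

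For an option $\ell$, let $s=\sum_{i\ne i_0}\ell_i$, and call $i\ne i_0$ *significant* if $\ell_i>s/(\rho g)$. A *case* is a set of at most $g$ sources that are all significant for a single option. There are at most $M2^{\rho g}\le Mn$ cases. The *price* of an option $\ell$ under a case $A$ is

$$c(\ell,A)=w'_{i_0}\ell_{i_0}+us+\rho\sum_{i\notin A\cup\{i_0\}}\ell_i .$$

Let $c_{jA}$ be the least price under $A$ of an option of attribute $j$.

The set $T=\{i\ne i_0:w_i<\rho/2\}$ has at most $g$ elements. Given an option $\ell$, let $A$ consist of its significant sources in $T$. The other sources of $T$ have total loss at most $s/\rho$. Therefore

$$c(\ell,A)\le w_{i_0}\ell_{i_0}+4\sum_{i\ne i_0}w_i\ell_i+2\sum_{i\ne i_0}w_i\ell_i+s\le8\sum_iw_i\ell_i .$$

At most $K=2^{\lceil g\rceil}$ cases arise in this way. Applying this bound to the options of $\bar x$ shows that the following linear program has value at most $32\,\mathrm{OPT}$:

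$$\min\sum_{j,A}c_{jA}y_{jA}\quad\text{s.t.}\quad\sum_Ay_{jA}=1,\quad 0\le y_{jA}\le z_A,\quad\sum_Az_A=K .$$

Solve it, and put $C_j=\sum_Ac_{jA}y_{jA}$. Draw cases $A_1,A_2,\dots$ independently with probabilities $z_A/K$. Let $\nu_j$ be the first index with $c_{jA_{\nu_j}}\le2C_j$, and give attribute $j$ its cheapest option under that case. By Markov's inequality, the cases with $c_{jA}\le 2C_j$ have $z$-mass at least $1/2$. Hence $\mathbb E\nu_j\le2K$, and the sampling takes expected polynomial time.

To bound the cost of the output, give each source $i\ne i_0$ the weight $u+v_i$, where

$$e^{-v_i}=\frac1{2n}+\sum_{\nu:\,i\in A_\nu}\frac1{4g\nu^2}.$$

These numbers sum to less than 1, so the weights are feasible together with $w'_{i_0}$. Since $s$ is at most the price, attribute $j$ costs at most

$$2C_j\left(1+\ln(4g\nu_j^2)+\ln(2n)/\rho\right).$$

By Jensen's inequality, $\mathbb E\ln\nu_j\le\ln(2K)=O(\sqrt{\log n})$. The expected cost is therefore $O(\log n/\log\log n)\,\mathrm{OPT}$, and Markov's inequality completes the proof. □

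## 3 Lower Bounds for Truth Discovery

In this section we show that the exponent in Theorem 1 and the ratio in Theorem 2 cannot be improved. The hard instances either let almost all loss fall on about $n^{1/\alpha}$ sources, or force it to spread over $\Omega(n)$ sources. The following lemma turns this into a gap in cost.

**Lemma 1** *For every $x$, every $\tau>0$, and every set $S$ of $k\geq 1$ sources,*

$$\tau\min_{|T|\le e^\tau}\sum_{i\notin T}\ell_i(x)\ \le\ f(x)\ \le\ \ln(2k)\sum_{i\in S}\ell_i(x)+\ln(2n)\sum_{i\notin S}\ell_i(x).$$

*Proof* A feasible weight vector has at most $e^\tau$ entries below $\tau$. The weights used on the right are feasible. □

We also use one form of the Chernoff bound. If $X$ is a sum of independent indicators, or is hypergeometric, then

$$\Pr[X\ge y]\le2^{-y}\qquad\text{for }y\ge6\,\mathbb EX. \tag{3}$$

### 3.1 Bregman Losses Given by an Oracle

We hide one vertex of a convex body, in the spirit of oracle lower bounds for radii [3], and let $\phi$ be a smoothed support function of the body.

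**Theorem 3** *Fix $\alpha>1$ and $0<\delta<1/\alpha$, and let $p_i=-e_i\in\mathbb R^n$. Suppose that a randomized algorithm queries $\phi$ and $\nabla\phi$ at no more than $Q$ points, and finds an $\alpha$-approximation with probability at least $2/3$ for every differentiable strictly convex $\phi$. Then $Q\ge\exp(\Omega(n^{1/\alpha-\delta}))$.*

*Proof* Put $\epsilon=\delta/2$, $k=\lceil n^{1/\alpha-\delta}\rceil$, $m=\lfloor\epsilon n/6\rfloor$ and $\eta=n^{-2}$. Let $\Sigma$ be the probability simplex. For a $k$-set $S$, let $v_S$ be the uniform distribution on $S$. Define

$$K_0=\epsilon\Sigma+(1-\epsilon)\{y\in\Sigma:\|y\|_\infty\le1/m\},\qquad K_S=\operatorname{conv}(K_0\cup\{v_S\}).$$

For either body $K$, let

$$\psi_K(x)=\max_{y\in K}\left(\langle y,x\rangle-\tfrac\eta2\|y\|^2\right),\qquad\phi_K(x)=\psi_K(x)+\tfrac\eta2\|x\|^2 .$$

The maximizer $y_K(x)$ is unique and equals $\nabla\psi_K(x)$. Thus $\phi_K$ is differentiable and strictly convex. Writing $y=y_K(x)$, its Bregman loss is

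$$\ell_i(x)=y_i+\left[\psi_K(p_i)+\tfrac\eta2\|y\|^2\right]+\tfrac\eta2\|p_i-x\|^2 .$$

Since $K_0$ contains a point with $i$-th coordinate zero, $\psi_K(p_i)\in[-\eta/2,0]$. So the bracket lies in $[-\eta/2,\eta/2]$.

Take $K=K_S$. At $x=\eta v_S$ we have $y=v_S$, and Lemma 1 gives $\mathrm{OPT}\le\ln(2k)+o(1)$. On the other hand, a point of $K_0$ has mass at most $2\epsilon$ on any $\epsilon m$ coordinates. If $y_{K_S}(x)\in K_0$, Lemma 1 with $\tau=\ln(\epsilon m)$ therefore gives

$$f(x)\ge(1-\delta-o(1))\ln n>\alpha\,\mathrm{OPT}$$

for large $n$. So every $\alpha$-approximation $x$ satisfies $y_{K_S}(x)\ne y_{K_0}(x)$.

Fix $x$ and choose $S$ uniformly at random. Put $y_0=y_{K_0}(x)$ and $c=x-\eta y_0$. By first-order optimality, $y_0$ maximizes $\langle c,\cdot\rangle$ over $K_0$. Let $A$ index the $m$ largest entries of $c$. By (3), $|S\cap A|\le\epsilon k$ except with probability $2^{-\epsilon k}$. In that event,

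$$\langle c,v_S\rangle\le\epsilon\max_ic_i+(1-\epsilon)\min_{i\in A}c_i\le\langle c,y_0\rangle .$$

Then $y_0$ is also optimal over $K_S$, so the two oracles agree at $x$.

Now fix the algorithm's random bits and run it on $\phi_{K_0}$. Apply the last paragraph to its queries and its output. Except with probability $(Q+1)2^{-\epsilon k}$, the run on $\phi_{K_S}$ is identical and fails. Hence $Q+1\ge\frac23\,2^{\epsilon k}$. □

These instances have $s_i=\Omega(1)$ and $\lambda=O(\log n)$, so Theorem 1 matches the exponent on them.

### 3.2 Explicit Instances

We start from Dinur's PCP theorem [7]. It provides constants $\gamma>0$ and $\Delta$, and a polynomial-time reduction from 3SAT with $N_0$ clauses to 3SAT with $N=N_0\operatorname{polylog}N_0$ clauses. Each variable of the new formula occurs in at most $\Delta$ clauses. Satisfiable formulas remain satisfiable, and otherwise every assignment violates at least $\gamma N$ clauses. We call the new formula a *gap formula*, and we assume that $N$ is large.

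A *selection system* has $n$ sources and $D$ objects. Each object has a nonempty family of *options*, and each option is a set of exactly $h$ sources. The following lemma is the main step, and we prove it in Section 3.3.

**Lemma 2** *Fix $0<\epsilon<1/10$. Given a gap formula and an integer $1\le b\le N^{1/30}$, put $\kappa=b+\lceil\log_2N\rceil$. In randomized time $\exp(O(N^{3/4}))$, one can either certify that the formula is unsatisfiable or build a selection system with*

$$n=2^bk,\qquad N\le k=O(\kappa^7N),\qquad h=o(n),$$

*such that the following hold with probability $1-o(1)$.*

1. *If the formula is satisfiable, some set of $k$ sources contains an option of every object.*
2. *Otherwise, for every set $T$ of at most $\epsilon^2n/6$ sources and every choice of one option $E_j$ per object, $\sum_j|E_j\cap T|\le4\epsilon hD$.*

We first embed such a system in both models.

**Lemma 3** *Given a system satisfying the conclusions of Lemma 2, one can compute in time polynomial in its size a scale $W>0$ and an instance with set-valued claims such that $\mathrm{OPT}\le W\ln(3k)$ in the satisfiable case and $\mathrm{OPT}\ge(1-7\epsilon)W\ln n$ otherwise. The same holds for the KL loss.*

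*Proof* We use Lemma 1 with $\tau=\ln(\epsilon^2n/6)=(1-o(1))\ln n$. Let $T$ be any set of at most $e^\tau$ sources.

*Set-valued claims.* Put $W=hD$ and create one attribute per object. If the object has options $E_1,\dots,E_L$, then source $i$ claims the set

$$\{4o+\mathbf 1[i\in E_o]:1\le o\le L\}.$$

The value $4o$ gives loss 1 to the sources of $E_o$ and loss 0 to the rest. This proves the upper bound.

For the lower bound, consider any real value $x$ of the attribute. Let $o$ minimize $|x-4o-\frac12|$. Every value belonging to another option is at distance at least $3/2$ from $x$. There are two possibilities.

- If $|x-4o|\le\epsilon$, the loss outside $T$ is at least $(1-\epsilon)^2|E_o\setminus T|$.
- Otherwise it is at least $\epsilon^2(n-|T|-h)\ge h\ge|E_o\setminus T|$.

Summing over the attributes gives $f\ge\tau(1-\epsilon)^2(1-4\epsilon)hD\ge(1-7\epsilon)W\ln n$.

*KL loss.* Split the sources into two halves. The outcomes of an object are its options together with these two halves. Let $L$ bound the number of outcomes, and put $K=n^2L$ and $W=hDK\ln2$. Source $i$ reports

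$$\pi_{ij}(E)=2^{-K\mathbf 1[i\in E]}/Z_{ij}.$$

One of the halves avoids $i$, so the normalizer satisfies $1\le Z_{ij}\le L$. The entropy of any $\xi_j$ lies in $[0,\ln L]$. Hence

$$\left|\frac{\ell_i}{K\ln2}-\sum_j\Pr_{E\sim\xi_j}[i\in E]\right|\le\frac{D\log_2L}{K}\le\frac D{n^2}.$$

In the satisfiable case, let each $\xi_j$ tend to the point mass on the option given by Lemma 2. Lemma 1 then yields $\mathrm{OPT}\le W\ln(3k)$.

In the other case, each half has at least $h$ sources outside $T$, so it is no better than an option. By linearity, $\sum_j\mathbb E_{E\sim\xi_j}|E\setminus T|\ge(1-4\epsilon)hD$. Lemma 1 gives $f\ge\tau(1-4\epsilon-1/n)W\ge(1-7\epsilon)W\ln n$. □

The two lemmas give our main theorem.

**Theorem 4** *Assume rSH. The following hold for bounded-error randomized algorithms, both for the KL loss and for set-valued claims.*

1. *For all constants $\alpha>1$ and $\delta>0$, no algorithm finds an $\alpha$-approximation in time $\exp(O(n^{1/\alpha-\delta}))\operatorname{poly}(M)$.*
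2. *For some constant $c>0$, no algorithm finds a $(c\log n/\log\log n)$-approximation for all large $n$ in time $\operatorname{poly}(M)$.*

*Proof* The instances of Lemma 3 have $M=\exp(O(N^{3/4}))$. An algorithm whose ratio is below $(1-7\epsilon)\ln n/\ln(3k)$ by a constant factor decides the gap formula, since we can evaluate $f$ at its output.

For the first statement, choose $\alpha'>\alpha$ with $\alpha'(1/\alpha-\delta)<1$, and then $\epsilon$ with $(1-7\epsilon)\alpha'>\alpha$. Take $b=\lceil(\alpha'-1)\log_2N\rceil$. Then $k=N^{1+o(1)}$ and $n=N^{\alpha'+o(1)}$, so the gap tends to $(1-7\epsilon)\alpha'>\alpha$. The total running time would be $\exp(N^{1-\Omega(1)})$, contradicting rSH.

For the second, take $\epsilon=1/14$ and $b=\lfloor N^{1/30}\rfloor$. Then $\ln k=O(\log N)=O(\log\log n)$, so the gap is $\Omega(\log n/\log\log n)$. A polynomial-time algorithm would decide the formula in time $\exp(O(N^{3/4}))$. □

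For set-valued claims, we may also add $\operatorname{poly}(M)$ sources that claim every value $4o$. This preserves both bounds on OPT. Thus, under rSH, no constant ratio is achievable in polynomial time even when $d$ and all $|P_{ij}|$ are at most the number of sources.

### 3.3 Building the Selection System

In this section we prove Lemma 2. We group the clauses into overlapping blocks of size about $\sqrt N$, as in birthday repetition [1,8]. An object asks for consistent labels on a few blocks. Each label is then encoded as a set of sources, following Umans' use of dispersers [19].

The difficulty is that the set $T$ can afford far more labels per block than there are blocks. So even hardness for two-prover games with the smallest possible soundness would not be enough. We overcome this by storing in each label a checksum for every other block. A few labels then single out one assignment in every list.

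We use the following parameters, where $C_1=\max\{18,\ln(12/\gamma)\}$:

$$t=\lceil C_1\sqrt N\rceil,\qquad m=\kappa^3,\qquad r=\lceil2m/\epsilon\rceil,\qquad\Lambda=2^\kappa .$$

Let $q$ be the power of two in $[8rt,16rt)$. For large $N$ we have $q\le N$, and $r^2/q=o(1)$. We call the elements of $\mathbb F_q$ *positions*.

#### 3.3.1 Partial Assignments on Blocks

For each position $z$, form a *block* by including each clause independently with probability $N^{-1/2}$. Let $V_z$ be the set of its variables. With probability $1-o(1)$, the following hold.

- (a) $|V_z|\le t$ for every $z$.
- (b) $|V_z\cap V_{z'}|=O(\log N)$ for all $z\ne z'$.
- (c) Any $t$ blocks together miss at most $\gamma N/2$ clauses.

Property (a) follows from (3) with $y=6\sqrt N$.

For (b), color the variables with $2\Delta+1$ colors so that variables of the same color share no clause. Within one color, the events of lying in $V_z\cap V_{z'}$ are independent, and their probabilities sum to at most $3\Delta^2$. Apply (3) with $y=3\log_2N$, and take a union bound over colors and pairs.

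For (c), a fixed set of $t$ blocks misses each clause independently with probability at most $\gamma/12$. So (c) fails with probability at most $q^t2^{-\gamma N/2}=o(1)$.

From now on we assume (a)–(c). A *local assignment* at $z$ is an assignment to $V_z$ that satisfies the block. Two local assignments *agree* if they coincide on their common variables.

**Lemma 4** *Suppose that the formula is unsatisfiable. Let $\sigma$ give a local assignment to each position in some subset of $\mathbb F_q$. For $m$ independent uniform positions, the probability that $\sigma$ is defined on all of them and its values agree pairwise is at most $2^m(4r)^{a-m}$, where $a=O(\log^2N)$.*

*Proof* Form a graph on the domain of $\sigma$ by joining positions whose values disagree.

Take any $t$ vertices. Build a global assignment by copying each variable from one of these blocks that contains it, and setting the other variables arbitrarily. By (c), at least $\gamma N/2$ violated clauses lie in these blocks. Each such clause contains a variable on which two of the blocks disagree. There are thus at least $\gamma N/(2\Delta)$ such variables. By (b), the $t$ vertices span $\Omega(N/\log N)=\Omega(t^2/\log N)$ edges.

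Averaging over $t$-subsets shows that every vertex set $U$ with $|U|\ge t$ contains a vertex with at least $\beta|U|$ neighbors in $U$, where $\beta=\Omega(1/\log N)$.

We now apply the argument of Kleitman and Winston [14]. Given an independent set $I$, start with $U$ equal to the whole domain and $F=\emptyset$. While $|U|\ge t$, take the first vertex $v$ of maximum degree within $U$. If $v\notin I$, delete $v$ from $U$. If $v\in I$, add $v$ to $F$ and delete it and its neighbors from $U$.

Each addition to $F$ shrinks $U$ by a factor of at least $1-\beta$, so $|F|\le a:=\lceil\beta^{-1}\ln q\rceil$. At the end, $I\subseteq F\cup U$ and $|F\cup U|\le2t$. Moreover, $F$ determines the final $U$, since running the procedure on $F$ in place of $I$ gives the same steps.

Suppose that the $m$ random positions form an independent set. Then some $a$ or fewer of them determine a set of size at most $2t$ that contains all the others. There are at most $2^m$ choices of indices. Each choice succeeds with probability at most $(2t/q)^{m-a}\le(4r)^{a-m}$. □

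#### 3.3.2 Decoding Lists with Checksums

By (a), a local assignment $x$ can be viewed as the coefficient vector of a polynomial $g_x$ over $\mathbb F_q$ of degree less than $t$. A *label* at $z$ is a pair $(x,y)$, where $x$ is a local assignment at $z$ and $y:\mathbb F_q\to\mathbb F_q$ is any function. A label is written with $B=t+q\log_2q$ bits.

The objects of our system are all tuples $(z_1,\dots,z_r)$ of distinct positions. A labeling $(x_j,y_j)_{j\le r}$ of an object is *valid* if the $x_j$ agree pairwise and

$$y_i(z_j)=g_{x_j}(z_i)\qquad\text{for all }i,j. \tag{4}$$

A satisfying assignment gives each position $z$ one label: its restriction $x_z$, together with the function $z'\mapsto g_{x_{z'}}(z)$. These labels are valid on every object. If some object has no valid labeling, we therefore report that the formula is unsatisfiable.

**Lemma 5** *Suppose that the formula is unsatisfiable, and give each position $z$ a list $\mathcal L_z$ of at most $\Lambda$ labels. Then only an $o(1)$ fraction of the objects have a valid labeling with at least $\epsilon r$ listed labels. The bound is uniform over the lists.*

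*Proof* Choose $z_1,\dots,z_r$ independently and uniformly. They are distinct with probability $1-o(1)$, so it suffices to argue under this distribution. We define two unlikely events.

The first event is that, for some $j$, two different local assignments occurring in $\mathcal L_{z_j}$ have polynomials that coincide at $\kappa$ of the other chosen positions. Its probability is at most

$$r\Lambda^2(rt/q)^\kappa\le r2^{-\kappa}=o(1).$$

For the second event, take a set $A$ of $\kappa$ indices and a label $(x_i,y_i)\in\mathcal L_{z_i}$ for each $i\in A$. For a position $z$, consider the local assignments $x$ occurring in $\mathcal L_z$ such that $g_x(z_i)=y_i(z)$ for all $i\in A$. If there is exactly one, call it $\sigma(z)$. Otherwise leave $\sigma(z)$ undefined.

The second event is that, for some such choice and some set $J$ of $m$ indices outside $A$, the values $\sigma(z_j)$ for $j\in J$ are all defined and agree pairwise. The map $\sigma$ depends only on the positions and labels indexed by $A$. Conditioning on these positions and applying Lemma 4 bounds the probability by

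$$(r\Lambda)^\kappa\,r^m\,2^m(4r)^{a-m}=(r\Lambda)^\kappa(4r)^a2^{-m}=2^{O(\kappa^2\log\kappa)-\kappa^3}=o(1).$$

Now suppose that a valid labeling has at least $\epsilon r\ge\kappa+m$ listed labels, and that the first event does not occur. Choose disjoint sets $A$ and $J$ among the listed indices, and define $\sigma$ from the labels on $A$. For $j\in J$, equation (4) shows that $x_j$ satisfies the equations defining $\sigma(z_j)$. No other listed assignment does, since the first event does not occur. Hence $\sigma(z_j)=x_j$ for all $j\in J$, and the second event occurs. □

#### 3.3.3 Encoding Labels by Sources

Put $R=\lceil2B/\epsilon\rceil$. The sources are the triples in $\mathbb F_q\times[R]\times[2^b]$. Thus $n=2^bk$ with $k=qR$.

For every $B$-bit string $\omega$ and every $s\in[R]$, choose $H(\omega,s)\in[2^b]$ independently and uniformly. Let $\Gamma(\omega)=\{(s,H(\omega,s)):s\in[R]\}$. With probability $1-o(1)$, the following holds.

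- (d) For every $Y\subseteq[R]\times[2^b]$ with $|Y|\le\epsilon R2^b/6$, fewer than $\Lambda$ strings $\omega$ satisfy $|\Gamma(\omega)\cap Y|\ge\epsilon R$.

Indeed, for fixed $Y$, each string satisfies this inequality independently with probability at most $2^{-\epsilon R}\le2^{-2B}$, by (3). A union bound over $Y$ and over $\Lambda$-sets of strings gives failure probability at most $2^{R2^b+B\Lambda-2B\Lambda}$. This is $o(1)$, because $R=O(B)$ and $\Lambda\ge N2^b$.

Each valid labeling $\omega_1,\dots,\omega_r$ of an object $(z_1,\dots,z_r)$ defines the option

$$\bigcup_{j\le r}\ \{z_j\}\times\Gamma(\omega_j).$$

*Proof of Lemma 2* Every option has $h=rR$ sources, and $h/n\le r/q=o(1)$. We have $q=O(\kappa^3\sqrt N)$ and $R=O(\kappa^4\sqrt N)$, and both are at least $\sqrt N$. So $N\le k=O(\kappa^7N)$.

There are at most $q^r$ objects, each with at most $2^{rB}$ labelings. The construction therefore takes time $\exp(O(\kappa^7\sqrt N))\le\exp(O(N^{3/4}))$.

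If the formula is satisfiable, one label per position serves all objects. These labels use $qR=k$ sources.

Suppose that it is unsatisfiable, and let $|T|\le\epsilon^2n/6$. Write $T_z=\{(s,c):(z,s,c)\in T\}$. Call $z$ *crowded* if $|T_z|>\epsilon R2^b/6$. At most an $\epsilon$ fraction of the positions are crowded, and we give them empty lists. At every other position $z$, we list the labels $\omega$ with $|\Gamma(\omega)\cap T_z|\ge\epsilon R$. By (d), each list has at most $\Lambda$ labels.

Fix an option $E$ for each object, and consider the average of $|E\cap T|/h$ over the objects. It has three parts.

- Crowded positions contribute at most $\epsilon$, since each coordinate of a random object is uniform.
- Unlisted labels at the other positions contribute at most $\epsilon$, by the definition of the lists.
- Listed labels contribute at most $\epsilon+o(1)$, by Lemma 5.

The average is therefore at most $4\epsilon$, as required. □
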